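# Nonlinear Features, Softmax Mixtures, and Gaussian Common Information

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wyner's common information measures how much mixing is needed to build a joint distribution from independent pairs. We let each mixture component couple the two variables through $k$ features of each, combined in the log-density by a polynomial of fixed degree $d$. The features are arbitrary measurable functions and may differ between components. For a Gaussian pair with canonical correlations $\sigma_i$ bounded away from one, $k\ge2$ and $d\ge4$, we show that the resulting common information is $\sum_i\min\{\sigma_i/\sqrt k,\,1/k\}$, up to a factor $O(\log k)$ and an additive $O(\log k)$. Up to the same factor, this is the exponent of the number of components needed to model $n$ independent copies with excess log loss $o(n)$, using only $k$ features for the whole block. Under weak dependence, the nuclear norm is thus divided by about $\sqrt k$. For softmax components ($d=2$), the same lower bound holds, and the upper bound holds with order $k^2$ features. The features are built from towers of number fields.**

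## I. Introduction

There are two standard ways to describe the dependence between high-dimensional vectors $X$ and $Y$ economically. One lets them interact through a few features. The other introduces a latent variable given which they are independent.

Huang, Wornell, and Zheng [1] related both descriptions to the singular values $\sigma_1\ge\sigma_2\ge\cdots$ of the canonical dependence matrix $\mathbf B$, for weakly dependent Gaussian vectors. The best $k$ linear features are those of canonical correlation analysis (CCA). The cost of the latent variable, which is Wyner's common information [2], is the nuclear norm $\|\mathbf B\|_*=\sum_i\sigma_i$ to leading order. Its exact value is $\sum_i\operatorname{artanh}\sigma_i$ [3].

Models such as mixtures of softmaxes [4] use both resources, so it is natural to ask how they trade against each other. The modal decomposition suggests an answer: spend the features on the $k$ strongest modes, and pay

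$$\sum_{i>k}\operatorname{artanh}\sigma_i \tag{1}$$

for the rest. If this were optimal, a fixed number of features would be almost worthless when the dependence is spread over many modes.

We show that (1) is far from optimal. Nonlinear features reduce the cost of all modes at once. In Section II we define the common information with $k$ features and the corresponding exponent for the number of mixture components. In Section III, for correlations bounded away from one, we construct features that bring the total cost down to

$$\sum_i\min\Big\{\frac{\sigma_i}{\sqrt k},\ \frac1k\Big\}, \tag{2}$$

up to logarithms in $k$. The construction uses $k$ features with a quartic interaction, or $k(k+3)/2$ features with a softmax interaction. In Section IV we show that no measurable features with an interaction of fixed degree improve on (2) by more than constants. Section V compares these results with linear features.

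Sula and Gastpar [5] relax Wyner's problem by bounding $I(X;Y|W)$, and there Gaussian constructions remain optimal. See [6] for a survey of common information and CCA. Single-component models of Gaussian data are related to low-rank matrix approximation in [7], and nonlinear interactions between $k$ features are studied in [8]. I know of no earlier bound of order (2) for mixtures.

The last step of the construction adapts the Merlin–Arthur protocol of Aaronson and Wigderson for inner products [9], which Rubinstein sharpened using algebraic geometry codes [10]. Class field towers were used for coding in [11]. The device of viewing a number field lattice of large degree through a single embedding also underlies the disproof of the unit distance conjecture [12]. The first step resembles Poisson minibatching [13], and the second is a Hubbard–Stratonovich transformation.

## II. Feature-Limited Mixture Framework

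Let $(X,Y)\sim P$ be nondegenerate and jointly Gaussian. Let $\sigma_1\ge\cdots\ge\sigma_K$ be the singular values of $\mathbf B=\mathbf\Lambda_Y^{-1/2}\mathbf\Lambda_{YX}\mathbf\Lambda_X^{-1/2}$, so that $\sigma_1<1$.

We work in canonical coordinates. Unpaired coordinates can be ignored in the construction and conditioned on in the converse, so we take $X,Y\in\mathbb R^K$. Each has the standard normal law $\gamma$, and the pairs $(X_i,Y_i)$ are independent with correlations $\sigma_i$. Logarithms are natural and $|\cdot|$ is the Euclidean norm.

Call a function $a(x)b(y)$ *separable*. Up to a separable factor, the density of $P$ is

$$\exp\Big(\sum_i h_ix_iy_i\Big),\qquad h_i\triangleq\frac{\sigma_i}{1-\sigma_i^2}. \tag{3}$$

**Definition 1** ($k$-Feature Model)**.** For $k\ge0$ and $d\ge2$, $\mathcal Q_{k,d}$ is the set of probability laws with a density of the form

$$a(x)\,b(y)\exp\psi\big(\mathbf f(x),\mathbf g(y)\big).$$

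Here $a,b\ge0$ are measurable, $\mathbf f$ and $\mathbf g$ are measurable maps into $\mathbb R^k$, and $\psi$ is a real polynomial of degree at most $d$.

For $d=2$ we may take $\psi=\mathbf f\cdot\mathbf g$, which is the softmax model with biases. The class is preserved by separate invertible affine maps of $x$ and $y$, and by conditioning on some coordinates of each.

**Definition 2.** The *$k$-feature common information* is

$$C_{k,d}\triangleq\inf\big\{I(W;X,Y):\ P_{X,Y|W}\in\mathcal Q_{k,d}\ \text{almost surely}\big\}.$$

The *mixture exponent* $R_{k,d}$ is the infimum of those $R$ for which there are mixtures $Q_n$ of at most $e^{nR}$ members of $\mathcal Q_{k,d}$, on $\mathbb R^{nK}\times\mathbb R^{nK}$, with $D(P^n\|Q_n)=o(n)$.

We emphasize that $k$ stays fixed as $n$ grows. For $k=0$, both quantities equal $\sum_i\operatorname{artanh}\sigma_i$, by [3], [5] and soft covering.

Our bounds are expressed through the capped nuclear norm

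$$\Phi(\eta)\triangleq\eta\sum_i\min\{\sigma_i,\eta\}.$$

Thus (2) is $\Phi(k^{-1/2})$. For $0<\lambda\le1$,

$$\lambda^2\Phi(\eta)\le\Phi(\lambda\eta)\le\lambda\Phi(\eta). \tag{4}$$

We also use the identity, valid for every $W$,

$$\mathbb E\,D(P_{X,Y|W}\|\gamma\otimes\gamma)=I(W;X,Y)+I(X;Y), \tag{5}$$

and Talagrand's transportation inequality [14].

**Lemma 1.** *Any random vector $X\sim\mu$ can be coupled with $\hat X\sim\gamma$ so that $\mathbb E|X-\hat X|^2\le2D(\mu\|\gamma)$. In particular, $|\mathbb EX|^2\le2D(\mu\|\gamma)$.*

## III. Nonlinear Feature Construction

### A. Number Field Lattices

A totally real number field of degree $m$ has $m$ embeddings $\tau_1,\dots,\tau_m$ into $\mathbb R$. The map $\iota=(\tau_1,\dots,\tau_m)$ sends its ring of integers $\mathcal O$ to a lattice, and sends products to coordinatewise products. In particular,

$$\iota\alpha\cdot\iota\beta=\operatorname{Tr}(\alpha\beta),\qquad \operatorname{Tr}\triangleq\textstyle\sum_l\tau_l.$$

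Each $\tau_l$ is injective. One real equation in $\tau_1$ therefore enforces $m$ real equations, and this is the source of the savings.

**Lemma 2.** *There is an absolute constant $\rho$ such that, for each $m\in\{1,2,4,\dots\}$, some totally real field of degree $m$ has the following properties.*

*(a) Every nonzero $\alpha\in\mathcal O$ satisfies $\|\iota\alpha\|_1\ge m$.*

*(b) Every point of $\mathbb R^m$ is within distance $\rho\sqrt m/2$ of $\iota\mathcal O$.*

*Proof.* By the Golod–Shafarevich theorem [15], [16], some real quadratic field has an infinite tower of Galois $2$-extensions unramified at all places. Its finite subextensions are totally real, occur in every degree $m=2^j\ge2$, and have discriminant $\rho^m$ for one constant $\rho\ge1$. For $m=1$ take $\mathbb Q$.

A nonzero $\alpha\in\mathcal O$ has $\prod_l|\tau_l\alpha|\ge1$, so (a) follows from the AM–GM inequality.

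The dual of $\iota\mathcal O$ is the image of the inverse different, whose nonzero elements satisfy $\prod_l|\tau_l\alpha|\ge\rho^{-m}$. Every nonzero dual vector therefore has length at least $\sqrt m/\rho$. By Banaszczyk's transference theorem [17], the covering radius of a lattice in $\mathbb R^m$ times the length of its shortest nonzero dual vector is at most $m/2$. This gives (b). □

### B. An Exact Decomposition

**Theorem 1.** *Let $\sigma_1\le\bar\sigma<1$, $k\ge2$, and $k_*=k(k+3)/2$. Then*

$$\max\{C_{k,4},\,C_{k_*,2}\}\le A\Big[\Phi\Big(\sqrt{\tfrac{\log k}{k}}\Big)+\log k\Big],$$

*where $A$ depends only on $\bar\sigma$.*

*Proof.* Set

$$\eta=\tfrac1{10}\sqrt{(\log k)/k},\qquad p_i=\min\{h_i/\eta,1\},\qquad \chi(z)=e^z-1-z.$$

Call mode $i$ *weak* if $h_i<\eta$, and *strong* otherwise. We generate $W$ from $(X,Y)$ in three steps, tracking the conditional density of $(X,Y)$ up to separable factors.

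*Step 1: Thinning the weak modes.* Given $(X,Y)$, draw independent Poisson variables $N_i$ with means $p_ie^{\eta X_iY_i}$, one for each weak mode. Put $\theta_i=\eta N_i$ for weak modes and $\theta_i=h_i$ for strong modes. Weak modes satisfy $p_i\eta=h_i$. Multiplying (3) by the Poisson likelihood therefore shows that, given $N$, the density has exponent

$$\sum_i\theta_ix_iy_i-\sum_{i\text{ weak}}p_i\,\chi(\eta x_iy_i). \tag{6}$$

*Step 2: Rounding and cancellation.* Let $J$ be the number of modes with $\theta_i>0$. Let $m$ be the least power of two with $km\ge J$, so that $m\le2J/k+1$, and take the field of Lemma 2.

List the numbers $\sqrt{\theta_i}\,x_i$ for these $J$ modes, padded with zeros, as a vector $\bar x\in(\mathbb R^m)^k$. Define $\bar y$ in the same way, and put

$$\mathcal E=|\bar x|^2+|\bar y|^2=\sum_i\theta_i(x_i^2+y_i^2).$$

Round each of the $k$ blocks to a nearest point of $k^{-1}\iota\mathcal O$, obtaining

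$$u(x)=k^{-1}(\iota\alpha_1,\dots,\iota\alpha_k),\qquad v(y)=k^{-1}(\iota\beta_1,\dots,\iota\beta_k).$$

Lemma 2(b) gives $|\bar x-u|^2\le\rho^2m/(4k)$. Since $0$ is a lattice point, $|u|\le2|\bar x|$. The same bounds hold for $v$.

Define two square-summable sequences, where $i$ ranges over the weak modes and $l\ge2$:

$$S(x)=\Big(\sqrt k\,(\bar x-u),\ \ u/\sqrt k,\ \ \big(-\sqrt{p_i\eta^l/l!}\;x_i^l\big)_{i,l}\Big),$$

$$T(y)=\Big(\bar y/\sqrt k,\ \ \sqrt k\,(\bar y-v),\ \ \big(\sqrt{p_i\eta^l/l!}\;y_i^l\big)_{i,l}\Big).$$

Then (6) equals $u\cdot v+S\cdot T$, and

$$|S|^2+|T|^2\le\frac{\rho^2m}2+\frac{4\mathcal E}k+\sum_{i\text{ weak}}p_i\big[\chi(\eta x_i^2)+\chi(\eta y_i^2)\big]. \tag{7}$$

Reveal $G=S(X)+T(Y)+Z$, where $Z$ is an independent sequence of standard normal variables. By the Cameron–Martin formula, the likelihood of $G$ relative to the law of $Z$ is

$$\exp\big(G\cdot S+G\cdot T-\tfrac12|S+T|^2\big).$$

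The series converge almost surely for all $x,y$, because of the factors $1/\sqrt{l!}$. This likelihood is $e^{-S\cdot T}$ times a separable function. Given $(N,G)$, the exponent is therefore $u\cdot v$.

*Step 3: Replacing the inner product by one equation.* Reveal

$$t_X=\big\lfloor|\bar X|^2/(km)\big\rfloor,\qquad t_Y=\big\lfloor|\bar Y|^2/(km)\big\rfloor.$$

This contributes a separable factor. Put $t=1+t_X+t_Y$ and $w=\sum_{j=1}^k\alpha_j\beta_j\in\mathcal O$. Then

$$u\cdot v=k^{-2}\operatorname{Tr}w,\qquad \|\iota w\|_1\le k^2|u||v|\le4k^3tm.$$

Let $\mathcal W$ be the set of elements of $\mathcal O$ satisfying this last bound. By Lemma 2(a), the open $\ell_1$ balls of radius $m/2$ around their images are disjoint. Comparing volumes gives

$$|\mathcal W|\le(9k^3t)^m. \tag{8}$$

Since $\tau_1$ is injective, the matrix $\Gamma(w,w')=\exp\big(-\lambda(\tau_1w-\tau_1w')^2\big)$ on $\mathcal W$ tends to the identity as $\lambda\to\infty$. For a sufficiently large $\lambda=\lambda(k,m,t)$, the system

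$$\sum_{w'\in\mathcal W}\Gamma(w,w')\,c(w')=\exp(k^{-2}\operatorname{Tr}w),\qquad w\in\mathcal W,$$

therefore has a positive solution $c$. Draw $W'=w'$ with probability $\Gamma(w,w')\,c(w')\exp(-k^{-2}\operatorname{Tr}w)$. This likelihood cancels $e^{u\cdot v}$.

Given $W=(N,G,t_X,t_Y,W')$, the density of $(X,Y)$ is a separable function times

$$\exp\Big(-\lambda\big(\mathbf f(x)\cdot\mathbf g(y)-\tau_1W'\big)^2\Big),\qquad f_j=\tau_1\alpha_j,\quad g_j=\tau_1\beta_j. \tag{9}$$

This law belongs to $\mathcal Q_{k,4}$. Apart from a constant, its exponent is bilinear in the $k_*$ features $f_j$, $f_jf_l$ $(j\le l)$ and their counterparts for $\mathbf g$. It therefore also belongs to $\mathcal Q_{k_*,2}$.

*Step 4: The information cost.* Define a reference law $\nu$ for $W$ as follows. The $N_i$ are Poisson with means $p_i$, $G$ has the law of $Z$, and $t_X,t_Y$ take each value $j\ge0$ with probability $2^{-j-1}$, all independently. Given these, $W'$ is uniform on $\mathcal W$.

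Let $L=\log(dP_{W|X,Y}/d\nu)$, so that $I(W;X,Y)\le\mathbb EL$. By (8),

$$L\le\sum_{i\text{ weak}}\big[\eta N_iX_iY_i-p_i(e^{\eta X_iY_i}-1)\big]+Z\cdot(S+T)+\tfrac12|S+T|^2+t+1+m\log(9k^3t).$$

Now use (7), $m\le2J/k+1$, and $m\log t\le m(t-1)\le\mathcal E/k$. For an absolute constant $A_0$, we obtain

$$L\le Z\cdot(S+T)+A_0\log k+\sum_i\Xi_i, \tag{10}$$

where

$$\begin{aligned}\Xi_i={}&A_0\eta^2\big[\mathbb 1_{\theta_i>0}+\theta_i(X_i^2+Y_i^2)\big]\\&+\mathbb 1_{i\text{ weak}}\big[\eta N_iX_iY_i-p_i(e^{\eta X_iY_i}-1)+p_i\chi(\eta X_i^2)+p_i\chi(\eta Y_i^2)\big].\end{aligned}$$

For a strong mode, $\mathbb E\Xi_i=A_0\eta^2(1+2h_i)$, and $h_i$ is bounded in terms of $\bar\sigma$.

For a weak mode, put $z=\eta X_iY_i$. Since $\mathbb 1_{\theta_i>0}\le N_i$ and $\mathbb E[N_i|X,Y]=p_ie^z$, the first bracket has mean $O(p_i)$. The second has mean

$$p_i\,\mathbb E\big[ze^z-e^z+1+2\chi(\eta X_i^2)\big]=O(p_i\eta^2).$$

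Here we used that $se^s-e^s+1$ and $\chi(s)$ are at most $s^2e^{|s|}$. The Gaussian integrals are uniformly bounded because $\eta<1/10$.

Finally, $\eta^2\sum_ip_i\le2\Phi(\eta)$. Hence

$$\sum_i\mathbb E\Xi_i\le A\,\Phi\big(\sqrt{(\log k)/k}\big). \tag{11}$$

The first term of (10) has mean zero, and the theorem follows. □

Note that when no mode is weak, the features $\mathbf f$ and $\mathbf g$ in (9) are the same for every component.

### C. Finite Mixtures

To count components, we use the soft covering lemma (see, e.g., [18, Sec. VII]).

**Lemma 3.** *Let $\jmath=\log(dP_{W|X,Y}/dP_W)$. For every integer $M\ge1$ and real $s$, some mixture of $M$ of the laws $P_{X,Y|W=w}$ is within total variation distance $\Pr\{\jmath>s\}+\sqrt{e^s/M}$ of $P_{X,Y}$.*

**Theorem 2.** *Under the assumptions of Theorem 1,*

$$\max\{R_{k,4},\,R_{k_*,2}\}\le A\,\Phi\Big(\sqrt{\tfrac{\log k}k}\Big).$$

*Proof.* Apply the construction to all $nK$ modes of $P^n$ together. In (10), the sums of the $\Xi_i$ over the individual copies are i.i.d. and integrable. By (7), $Z\cdot(S+T)$ has variance $O(n)$. Also $\jmath-L=-\log(dP_W/d\nu)$, so $\Pr\{\jmath-L>s\}\le e^{-s}$.

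It follows that $\Pr\{\jmath>nR\}\to0$ for every $R$ above the right side of (11). For every such $R$, Lemma 3 gives mixtures $\tilde Q_n$ of at most $e^{nR}-1$ components whose total variation distance from $P^n$ tends to zero.

The event $E_n=\{d\tilde Q_n/dP^n<1/2\}$ then has $P^n(E_n)\to0$. Let $Q_n$ be the equal mixture of $\tilde Q_n$ and $\gamma\otimes\gamma$. By Cauchy–Schwarz,

$$D(P^n\|Q_n)\le\log4+\mathbb E\Big[\mathbb 1_{E_n}\Big|\log\frac{dP^n}{d(\gamma\otimes\gamma)}\Big|\Big]=o(n).\qquad\square$$

## IV. Limits on Arbitrary Features

In this section $k\ge1$ and $V=k\log d$. The symbol $\lesssim$ hides only absolute constants.

### A. A Correlation Inequality

For $Q\in\mathcal Q_{k,d}$, let $q_x$ be the density of $Q_{Y|X=x}$ relative to $\gamma$.

**Lemma 4.** *Let $\varphi:[0,\infty)\to[0,H]$ be nondecreasing, and let $0<\epsilon\le H$. The family $\{\varphi\circ q_x\}_x$ contains an $\epsilon$-net in $L^1(\gamma)$ whose log-cardinality is $\lesssim V\log(eH/\epsilon)$.*

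*Proof.* Each $q_x$ has the form $\tilde b(y)\exp\big(s_0+\psi(\mathbf s,\mathbf g(y))\big)$, where only $(s_0,\mathbf s)\in\mathbb R^{k+1}$ depends on $x$. For fixed $y$, whether this exceeds a given threshold is decided by the sign of a polynomial of degree at most $d$ in $(s_0,\mathbf s)$.

The pseudodimension $v$ of the family is therefore at most $2(k+1)\log_2(12d)\lesssim V$ [19, Thm. 8.3]. Composition with $\varphi$ does not increase it [19, Thm. 11.3]. By Haussler's bound [20], an $\epsilon$-separated subfamily has at most $e(v+1)(2eH/\epsilon)^v$ members. Take a maximal one. □

The next inequality is independent of the dimension of $X$ and $Y$.

**Theorem 3.** *If $Q\in\mathcal Q_{k,d}$ and $D=D(Q\|\gamma\otimes\gamma)<\infty$, then*

$$\mathbb E_Q[X\cdot Y]\lesssim\sqrt V\,(D+1).$$

*Proof.* All expectations are under $Q$. Let $\mu(x)=\mathbb E[Y|X=x]$, and couple $X$ with $\hat X\sim\gamma$ as in Lemma 1. That lemma and the chain rule give

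$$\mathbb E[(X-\hat X)\cdot\mu(X)]\le\tfrac12\mathbb E|X-\hat X|^2+\tfrac12\mathbb E|\mu(X)|^2\le D.$$

It remains to bound $\mathbb E[\hat X\cdot\mu(X)]$.

Put $L_j=2^j$, and split $q_x$ into the layers

$$q_x^0=\min\{q_x,e\},\qquad q_x^j=\min\{q_x,e^{L_j}\}-\min\{q_x,e^{L_{j-1}}\}\quad(j\ge1).$$

Let $\pi_j(x)=\int q_x^j\,d\gamma$ and $\mu_j(x)=\int y\,q_x^j(y)\,d\gamma(y)$, so that $\mu=\sum_j\mu_j$.

Fix $j$ and write $L=L_j$. A standard normal variable $\xi$ satisfies $\mathbb E(\xi-s)_+\le e^{-s^2/2}$ for $s\ge0$. Apply this to the component of $y$ along $\mu_j(x)$, with $s=2\sqrt L$. Since $q_x^j\le e^L$,

$$|\mu_j(x)|\le2\sqrt L\,\pi_j(x)+e^{-L}\le3\sqrt L. \tag{12}$$

Bessel's inequality gives

$$|\mu_j(x)-\mu_j(x')|^2\le\|q_x^j-q_{x'}^j\|_{L^2(\gamma)}^2\le e^L\|q_x^j-q_{x'}^j\|_{L^1(\gamma)}.$$

By Lemma 4, for $\epsilon\le1$ the range of $\mu_j$ contains an $\epsilon$-net of log-cardinality $\lesssim V(L+\log(1/\epsilon))$. Let $\mathcal T$ be such a net for $\epsilon=e^{-L}$, and let $z(x)\in\mathcal T$ be nearest to $\mu_j(x)$. Dudley's entropy bound for Gaussian increments [21, Sec. 2.3] gives

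$$\mathbb E\sup_x\hat X\cdot\big(\mu_j(x)-z(x)\big)\lesssim\int_0^{e^{-L}}\sqrt{V\big(L+\log(1/\epsilon)\big)}\,d\epsilon\lesssim\sqrt{VL}\,e^{-L}.$$

Now take $s=(2\log|\mathcal T|+2L)^{1/2}\lesssim\sqrt{VL}$. By (12),

$$\mathbb E[\hat X\cdot z(X)]\le s\,\mathbb E|z(X)|+\sum_{z\in\mathcal T}\mathbb E\big(\hat X\cdot z-s|z|\big)_+\le s\big(2\sqrt L\,\mathbb E\pi_j(X)+2e^{-L}\big)+3\sqrt L\,e^{-L}.$$

Adding the last two bounds yields

$$\mathbb E[\hat X\cdot\mu_j(X)]\lesssim\sqrt V\,L_j\big(\mathbb E\pi_j(X)+e^{-L_j}\big). \tag{13}$$

For $j\ge1$, the layer $q_x^j$ vanishes unless $L_j<2\log q_x$. Hence $\sum_jL_jq_x^j\le q_x\big(1+2(\log q_x)_+\big)$. Integrating gives $\sum_jL_j\,\mathbb E\pi_j(X)\le2D+3$.

Summing (13) over $j$ completes the proof. The interchange of sum and expectation is valid because $\sum_j|\mu_j(X)|\le\mathbb E\big[|Y|\,\big|\,X\big]$, which is square integrable. □

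### B. Common Information

Theorem 3 is effective when the correlations are small. The next lemma reduces the general case to this one, at the price of half the modes.

**Lemma 5.** *Let $0\le\sigma'_j\le\sigma_{2j}$ for $1\le j\le K/2$. There are invertible linear maps $x\mapsto(x',x'')$ and $y\mapsto(y',y'')$ such that, given any value of $(X'',Y'')$, the pair $(X',Y')$ is Gaussian with canonical correlations $\sigma'_j$.*

*Proof.* Rescale so that the density of $P$ is proportional to

$$\exp\Big(-\tfrac12|x|^2-\tfrac12|y|^2+\sum_i\sigma_ix_iy_i\Big).$$

Choose angles with $\sigma_{2j}\cos\phi_j=\sigma_j'$. Put $x_j'=x_{2j}$, and rotate $(y_{2j-1},y_{2j})$ into $(y_j',y_j'')$ so that $y_{2j}=y_j'\cos\phi_j+y_j''\sin\phi_j$. Place all remaining coordinates in $x''$ and $y''$. With $(x'',y'')$ fixed, the exponent is $-\frac12|x'|^2-\frac12|y'|^2+\sum_j\sigma_j'x_j'y_j'$ plus an affine function. □

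We apply the lemma with $\sigma_j'=\min\{\sigma_{2j},\kappa\}$, where $\kappa=c_0/\sqrt V\le1/2$ and $c_0$ is a sufficiently small absolute constant. Let $P'$ be the resulting law in canonical coordinates, and let $I'$ be its mutual information.

For $s\le1/2$ we have $-\frac12\log(1-s^2)\le\frac23s^2$, so $I'\le\frac23\kappa\sum_j\sigma_j'$. Since $\sigma_{2j}\ge\sigma_{2j+1}$, it follows that

$$\kappa\sum_j\sigma_j'-I'\ \ge\ \frac\kappa3\sum_j\sigma_j'\ \ge\ \frac{\Phi(\kappa)}6-1. \tag{14}$$

**Theorem 4.** *There is an absolute $c>0$ such that, for every nondegenerate Gaussian pair, $k\ge1$, and $d\ge2$,*

$$C_{k,d}\ge\frac{c}{\log d}\,\Phi(k^{-1/2})-2.$$

*Proof.* Let $W$ be feasible in Definition 2. We have $I(W;X,Y)\ge I(W;X',Y'|X'',Y'')$, and conditioning preserves $\mathcal Q_{k,d}$. It therefore suffices to bound the cost of a feasible $W$ for $P'$.

Apply Theorem 3 to each component and average. By (5),

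$$I(W;X',Y')+I'\ge\kappa\,\mathbb E[X'\cdot Y']-1=\kappa\sum_j\sigma_j'-1.$$

Now use (14) and (4). □

### C. Number of Components

For approximate mixtures, the following substitute for Theorem 3 is useful.

**Lemma 6.** *If $X$ and $Y$ are each standard normal in $\mathbb R^{n'}$ and $U$ is a discrete random variable, then*

$$\mathbb E[X\cdot Y]\le2\sqrt{I(X;U)\,I(Y;U)}+3\sqrt{2n'I(X;Y|U)}.$$

*Proof.* Apply Lemma 1 to $X$ and to $Y$ conditionally on $U$, using independent additional randomness. Each of $\hat X$ and $\hat Y$ is then independent of $U$. Write

$$X\cdot Y=(X-\hat X)\cdot(Y-\hat Y)+\hat X\cdot Y+(X-\hat X)\cdot\hat Y.$$

The first term has mean at most $2\sqrt{I(X;U)I(Y;U)}$. By Lemma 1 and data processing, $\mathbb E[\hat X|Y,U]$ and $\mathbb E[\hat Y|X,\hat X,U]$ both have mean square at most $2I(X;Y|U)$. Cauchy–Schwarz bounds the other two terms, since $\mathbb E|Y|^2=n'$ and $\mathbb E|X-\hat X|^2\le4n'$. □

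**Theorem 5.** *Under the assumptions of Theorem 4,*

$$R_{k,d}\ge\frac c{\log d}\,\Phi(k^{-1/2}).$$

*Proof.* Suppose $Q_n$ has $M\le e^{nR}$ components and $\delta=D(P^n\|Q_n)=o(n)$. Apply Lemma 5 to the $nK$ modes of $P^n$. By the chain rule, some value of the conditioned coordinates yields a mixture $Q'$ of at most $M$ members of $\mathcal Q_{k,d}$ with $D(P'\|Q')\le\delta$.

Draw $(X,Y)\sim P'$, and draw the component label $W$ from its posterior under $Q'$. Let $r$ be the density of $Y$ given $(X,W)$, relative to $\gamma$. Let $q$ be the corresponding conditional density of component $W$. The chain rule gives $\mathbb E\log(r/q)\le\delta$, and hence

$$\mathbb E\big(\log(r/q)\big)_+\le\delta+1. \tag{15}$$

Bayes' rule gives

$$\log r\le\log\frac{dP'}{d(\gamma\otimes\gamma)}(X,Y)+\log\frac1{\Pr(W|X)}.$$

The first term has mean $I'$ and variance $O(n)$. The second exceeds $\log M+s$ with probability at most $e^{-s}$. With $t=\log M+I'+n^{2/3}=O(n)$, we obtain

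$$\Pr\{\log r>t\}\to0,\qquad\mathbb E(\log r-t)_+=o(n). \tag{16}$$

For each component, Lemma 4 provides an $e^{-2t}$-net of the functions $\min\{q,e^t\}$, with log-cardinality $\lesssim Vt$. Let $\tilde q$ be the nearest net element, and let $U=(W,\tilde q)$. Since $U$ is a function of $(W,X)$,

$$I(X;U)\le H(U)\lesssim Vt,\qquad I(Y;U)\le I(Y;X,W)\le t. \tag{17}$$

Let $E$ be the set of $y$ where $|\tilde q-\min\{q,e^t\}|>1$. Then $\gamma(E)\le e^{-2t}$, so

$$\Pr\{Y\in E\}\le e^{-t}+\Pr\{\log r>t\}\to0.$$

The function $(1+\tilde q)/2$ is a subprobability density determined by $U$. It is at least $1/2$ everywhere, and at least $\min\{q,e^t\}/2$ outside $E$. By (15) and (16),

$$\begin{aligned}I(X;Y|U)&\le\mathbb E\log\frac{2r}{1+\tilde q}\\&\le\log2+\mathbb E\big(\log(r/q)\big)_++\mathbb E(\log r-t)_++t\Pr\{Y\in E\}=o(n).\end{aligned}$$

Lemma 6 and (17) now give $\kappa\sum_j\sigma_j'\le t+o(n)$ when $c_0$ is small enough. The capped nuclear norm of $P^n$ is $n\Phi$, so (14) yields $\log M\ge n\Phi(\kappa)/6-o(n)$. Finally, apply (4). □

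## V. Connection to CCA and the Nuclear Norm

Combining Theorems 2 and 5 with (4) gives the following.

**Corollary 1.** *Let $\sigma_1\le\bar\sigma<1$, $k\ge2$, and $d\ge4$. Then $R_{k,d}$ equals (2) up to a factor $O(\log k)$. In particular, with constants depending only on $\bar\sigma$ and $d$,*

$$c\,\frac{\|\mathbf B\|_*}{\sqrt k}\le R_{k,d}\le A\,\|\mathbf B\|_*\sqrt{\frac{\log k}k}\qquad\text{if }\sigma_1\le k^{-1/2},$$

$$c\,\frac Kk\le R_{k,d}\le A\,\frac{K\log k}k\qquad\text{if }\sigma_K\ge k^{-1/2}.$$

*For softmax components with $k\ge5$, the same lower bounds hold, and*

$$R_{k,2}\le A\min\Big\{\|\mathbf B\|_*\frac{\sqrt{\log k}}{k^{1/4}},\ \frac{K\log k}{\sqrt k}\Big\}.$$

Linear features cannot give such savings, even when they are chosen separately for each component.

**Theorem 6.** *If $W$ is feasible for $C_{k,d}$ and every component uses linear features, then*

$$I(W;X,Y)\ge\Big(\sqrt{\|\mathbf B\|_*}-\sqrt{2k}\Big)_+^2-I(X;Y).$$

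*Proof.* Fix a component $Q$ with $D=D(Q\|\gamma\otimes\gamma)<\infty$, and let $\Pi$ project onto the span of its $2k$ feature directions. Write $D=D_1+D_2$, where $D_1$ is the divergence of $(\Pi X,\Pi Y)$ and $D_2$ is the conditional divergence of the rest.

Given $(\Pi X,\Pi Y)$, the remaining parts of $X$ and $Y$ are independent. Applying Lemma 1 to their conditional means bounds their expected inner product by $D_2$.

By Lemma 1 again, $(\Pi X,\Pi Y)=(\hat X+\Delta_1,\hat Y+\Delta_2)$, where $\hat X,\hat Y$ are independent standard normal vectors of dimension at most $2k$ and $\mathbb E|\Delta_1|^2+\mathbb E|\Delta_2|^2\le2D_1$. Expanding gives $\mathbb E[\Pi X\cdot\Pi Y]\le D_1+2\sqrt{2kD_1}$.

Thus $\mathbb E_Q[X\cdot Y]\le(\sqrt D+\sqrt{2k})^2$, which is concave in $D$. Average over $W$, and use (5) together with $\mathbb E[X\cdot Y]=\|\mathbf B\|_*$. □

When $\sigma_1\to0$ and $k=o(\|\mathbf B\|_*)$, linear features therefore leave the common information at $(1+o(1))\|\mathbf B\|_*$, the value found in [1] with no features.

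**Example 1.** *Let all $K$ canonical correlations equal $K^{-1/2}$, and let $k\to\infty$ with $k=o(\sqrt K)$. With CCA, or any other linear features, the least achievable cost is $(1+o(1))\sqrt K$. With nonlinear features, Theorems 1 and 4 give*

$$c\sqrt{K/k}-2\le C_{k,4}\le A\sqrt{(K\log k)/k}.$$

*Softmax components already give $C_{k,2}=o(\sqrt K)$.*

These results concern what the models can express. The features in (9) are discontinuous and require a precision that grows with the dimension, and we make no claim that training finds them. Two gaps also remain open. One is the logarithmic factor for $d\ge4$. The other is the power of $k$ for softmax components, where the weak-dependence saving lies between $k^{1/4}/\sqrt{\log k}$ and $k^{1/2}$, up to constants.

## References

[1] S.-L. Huang, G. W. Wornell, and L. Zheng, "Gaussian universal features, canonical correlations, and common information," in *Proc. IEEE Inform. Theory Workshop*, 2018.

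[2] A. D. Wyner, "The common information of two dependent random variables," *IEEE Trans. Inform. Theory*, vol. 21, pp. 163–179, 1975.

[3] S. Satpathy and P. Cuff, "Gaussian secure source coding and Wyner's common information," in *Proc. IEEE Int. Symp. Inform. Theory*, 2015.

[4] Z. Yang, Z. Dai, R. Salakhutdinov, and W. W. Cohen, "Breaking the softmax bottleneck: A high-rank RNN language model," in *Proc. ICLR*, 2018.

[5] E. Sula and M. Gastpar, "The Gray–Wyner network and Wyner's common information for Gaussian sources," *IEEE Trans. Inform. Theory*, vol. 68, 2022.

[6] P. A. Karakasis and W. Saad, "From common information to canonical correlation analysis and beyond: Bridging information theory, signal processing, and machine learning," arXiv:2610.28978, 2026.

[7] R. Baptista, A. Stuart, and S. Tran, "A mathematical perspective on contrastive learning," arXiv:2505.24134, 2025.

[8] P. Gulati, E. Abdelaleem, A. Sederberg, and I. Nemenman, "Mutual information and task-relevant latent dimensionality," arXiv:2602.08105, 2026.

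[9] S. Aaronson and A. Wigderson, "Algebrization: A new barrier in complexity theory," *ACM Trans. Comput. Theory*, vol. 1, 2009.

[10] A. Rubinstein, "Hardness of approximate nearest neighbor search," in *Proc. ACM STOC*, 2018.

[11] V. Guruswami, "Constructions of codes from number fields," *IEEE Trans. Inform. Theory*, vol. 49, pp. 594–603, 2003.

[12] N. Alon *et al.*, "Remarks on the disproof of the unit distance conjecture," preprint, 2026 (an account of a construction due to OpenAI).

[13] R. Zhang and C. De Sa, "Poisson-minibatching for Gibbs sampling with convergence rate guarantees," in *Proc. NeurIPS*, 2019.

[14] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, pp. 587–600, 1996.

[15] E. S. Golod and I. R. Shafarevich, "On the class field tower," *Izv. Akad. Nauk SSSR Ser. Mat.*, vol. 28, pp. 261–272, 1964.

[16] P. Roquette, "On class field towers," in *Algebraic Number Theory*, J. W. S. Cassels and A. Fröhlich, Eds. Academic Press, 1967.

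[17] W. Banaszczyk, "New bounds in some transference theorems in the geometry of numbers," *Math. Ann.*, vol. 296, pp. 625–635, 1993.

[18] P. Cuff, "Distributed channel synthesis," *IEEE Trans. Inform. Theory*, vol. 59, pp. 7071–7096, 2013.

[19] M. Anthony and P. L. Bartlett, *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

[20] D. Haussler, "Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension," *J. Combin. Theory Ser. A*, vol. 69, pp. 217–232, 1995.

[21] E. Giné and R. Nickl, *Mathematical Foundations of Infinite-Dimensional Statistical Models*. Cambridge University Press, 2016.
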